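\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Ob}{\mathbb{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of $\widetilde{\cO}(\sqrt{T})$ Regret in Average-Reward POMDPs with Known Observation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Russo, Metelli and Restelli showed that their \emph{Action-wise} OAS-UCRL algorithm has regret $\cO(\sqrt{T\log T})$ against the optimal policy of an average-reward POMDP whose observation model is known. Their proof relies on a perturbation bound for the Bayes filter and on matrix concentration for Markov chains. We give a short proof that uses neither. The main observation is that a controller that is optimal for a belief loses only a bounded amount from every hidden state to which the belief gives non-negligible weight. This lets us run the usual optimistic analysis on the hidden state, without comparing the learner's belief with the true one. The only concentration result we use is the scalar Azuma--Hoeffding inequality. The assumptions are unchanged, and the dependence on the problem parameters improves.
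\end{abstract}

\section{INTRODUCTION}

A Reinforcement Learning agent must collect reward while it learns how its environment works. When the state is observed, optimistic algorithms have a short analysis~\citep{jaksch}: the bias function of the optimistic model telescopes along the trajectory, and each step costs at most the span of that function times the model error.

In a Partially Observable MDP (POMDP), the bias is a function of the belief, and the agent computes its belief with a wrong model. The customary remedy is to show that this belief stays close to the true posterior. Estimation is also harder, since the data come from a hidden chain driven by policies that have memory and change over time.

\citet{russo25a} treated both issues when the observation model is known and the transition model is not. Their Theorem~6.1 states that, with probability at least $1-2\delta$, the regret of \emph{Action-wise} OAS-UCRL satisfies
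\begin{equation}\label{eq:source}
\mathcal{R}_T\le \cO\left(\frac{CD\widetilde G}{\alpha^2\widetilde d_{\min}}\sqrt{SA^3T\log T\log O}\right),
\qquad C=\frac{4(1-\epsilon)^3}{\epsilon^4}.
\end{equation}
Here $S,A,O$ count the states, actions and observations, $\epsilon$ and $\alpha$ are the constants of Assumptions~\ref{ass:min} and~\ref{ass:rev}, and $D$ bounds the span of the bias. The quantity $\widetilde G\ge1$ is an ergodicity constant, and $\widetilde d_{\min}\le 1/S$ is the least probability of a state conditioned on an action. The notation suppresses $\delta$ and the length $T_0$ of the first episode. This paper gives a simpler proof of that theorem.

\paragraph{Contribution} The proof has three steps, each given in full.
\begin{itemize}
\item We write the estimation error as a sum of two martingales, up to a few discarded samples. No mixing property of the policies is involved (Lemma~\ref{lem:est}).
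\item From the Bellman equation alone, we construct a bounded substitute for the bias on pairs formed by the hidden state and the learner's belief (Lemma~\ref{lem:pot}). This replaces the whole analysis of belief errors.
\item We telescope this function and obtain a bound that implies~\eqref{eq:source} and is smaller by a factor of order at least $\widetilde G\sqrt{SA}/\epsilon^2$ (Theorem~\ref{thm:main}).
\end{itemize}

\section{RELATED WORKS}

\paragraph{Learning in POMDPs} In the \textbf{average-reward} setting, \citet{azizz} obtain $\widetilde\cO(\sqrt T)$ regret against stochastic memoryless policies. \citet{zhou} and \citet{xiong} obtain $\widetilde\cO(T^{2/3})$ regret against the optimal belief-based policy, for regime-switching bandits and POMDPs respectively, by bounding belief errors. With a \textbf{known observation model}, \citet{jahromi} study posterior sampling, and \citet{russo24} compete with policies that give each action a minimum probability.

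The closest work is \citet{russo25a}. The estimator, the algorithm and the theorem are theirs, and theirs is the only earlier proof we know. \citet{russo25b} later reached the same rate in $T$ with an unknown observation model, using a different, spectral algorithm. The recent analysis of \citet{tan}, for discounted problems, also relies on forgetting of the filter.

\paragraph{Origin of the Techniques} Optimism, telescoping and the doubling count come from \citet{jaksch}. Linearity of a policy's value in the initial distribution goes back to \citet{smallwood}, and evaluating a controller on pairs of hidden and internal states is standard~\citep{hansen}. The principle that near-optimality at an interior belief transfers to all initial states appears, for the average cost itself, in \citet{yu}. Lemma~\ref{lem:pot} applies it to the cumulative loss, and its use in place of filter stability is the point of this paper. Martingale bounds for transition counts are standard~\citep{wolfer}. A concentration bound for uncontrolled hidden chains with known emissions appears in Section~9.7 of the preprint arXiv:2612.32583. The convexity argument in Appendix~\ref{app:aux} is classical~\citep{platzman,hsu06}, and \citet{hsu26} gives a more general explicit form. Appendix~\ref{app:comp} compares our proof with that of \citet{russo25a}.

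\section{PRELIMINARIES}

We write $e_i$ for a standard basis vector, $\spn(v)=\sup v-\inf v$, and $\|M\|=\max_s\sum_{s'}|M(s,s')|$ for the largest $\ell_1$ norm of a row of $M$. The Azuma--Hoeffding inequality~\citep{azuma} states that real martingale differences with $|\xi_i|\le c$ satisfy $\Pr(\xi_1+\dots+\xi_m>c\sqrt{2m\ell})\le e^{-\ell}$ for every $\ell>0$.

\paragraph{Partially Observable MDP} The state space $\mathcal S$ has $S\ge2$ elements, and there are $A$ actions and $O$ observations. Each action $a$ has a transition matrix $\T_a$ with rows $\T_a(\cdot|s)$, and an $O\times S$ observation matrix $\Ob_a$ with columns $\Ob_a(\cdot|s)$. The initial state has an arbitrary law. At time $t$ the agent picks $a_t$ using its past actions and observations. Then $o_t\sim\Ob_{a_t}(\cdot|s_t)$ and $s_{t+1}\sim\T_{a_t}(\cdot|s_t)$ are drawn independently, and the reward is $r(o_t)\in[0,1]$. We use the filtrations
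\[
\cH_t=\sigma(a_0,o_0,\dots,a_{t-1},o_{t-1},a_t),\qquad \cF_t=\cH_t\vee\sigma(s_0,\dots,s_t).
\]

\paragraph{From POMDP to Belief MDP} Let $\mathcal B$ be the set of distributions on $\mathcal S$. For any transition model $P=\{P_a\}$, the law of the observation and the Bayes update are
\[
q(o|b,a)=\sum_s b(s)\Ob_a(o|s),\qquad
\Phi_P(b,a,o)=\sum_s\frac{b(s)\Ob_a(o|s)}{q(o|b,a)}\,P_a(\cdot|s).
\]
If $q(o|b,a)=0$ we use the weights $b(s)$, so that $\Phi_P(b,a,o)$ is always a mixture of rows of $P_a$. The Bellman equation of $P$ is
\begin{equation}\label{eq:bellman}
\rho+v(b)=\max_a\sum_o q(o|b,a)\big[r(o)+v(\Phi_P(b,a,o))\big],\qquad b\in\mathcal B.
\end{equation}
A belief-based policy $\pi$ is \emph{greedy} if $\pi(b)$ attains the maximum for every $b$.

Suppose that $(\rho,v)$ solves~\eqref{eq:bellman} with $\spn(v)\le D$, and that the environment follows $P$. If $b_t$ is the posterior of $s_t$, then $\E[r(o_t)+v(b_{t+1})\mid\cH_t]\le\rho+v(b_t)$, with equality when $a_t=\pi(b_t)$. Summing over $t<n$ gives
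\begin{align}
\E\sum_{t<n}(\rho-r(o_t))&\ge -D &&\text{for every policy and every law of $s_0$,}\label{eq:any}\\
\E\sum_{t<n}(\rho-r(o_t))&\le D &&\text{for $\pi$, if its belief starts at the law of $s_0$.}\label{eq:greedy}
\end{align}
In particular, $\rho\in[0,1]$ is the optimal average reward of $P$.

\section{PROBLEM FORMULATION}

The learner knows $\Ob$ and $r$, but not $\T$. The two assumptions are those of \citet{russo25a}.

\begin{assumption}[Positive transitions]\label{ass:min}
Every entry of every $\T_a$ is at least $\epsilon>0$.
\end{assumption}

\begin{assumption}[Weakly revealing observations]\label{ass:rev}
The $S$-th singular value of every $\Ob_a$ is at least $\alpha>0$.
\end{assumption}

They imply $\epsilon\le1/S\le1/2$, $\alpha\le1$ and $S\le O$.

\paragraph{Learning Objective} With $\rho^*$ the optimal average reward of $\T$, the regret is
\[
\mathcal R_T=T\rho^*-\sum_{t<T}r(o_t).
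\]
As in \citet{russo25a}, planning is left to an oracle. It searches a class $\mathcal M$ of transition models that contains $\T$, and it solves~\eqref{eq:bellman} for the model it selects. The constant $D\ge1$ bounds the span of the bias functions it returns. \citet{russo25a} take for $D$ the bound of \citet{zhou} for models with entries at least $\epsilon/2$, which has order $\epsilon^{-3}$. Our proof works for any $\mathcal M$ and any valid $D$. Proposition~\ref{prop:span} shows that those models admit solutions with the smaller value $D=2/\epsilon$.

\section{ACTION-WISE OAS ESTIMATION PROCEDURE}

Time is split into episodes, and episode $k\ge0$ starts at time $t_k$, with $t_0=0$. The estimator uses pairs of consecutive steps within an episode, so we call a time \emph{recorded} if it is not the last of its episode. Let $n_k(a)$ count the recorded times of episode $k$ at which $a$ is played. Set $N_k(a)=\sum_{j<k}n_j(a)$ and $N_k^+(a)=\max\{1,N_k(a)\}$.

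\paragraph{Estimation Procedure} With $\dagger$ denoting the pseudoinverse, define
\[
x_t=\Ob_{a_t}^\dagger e_{o_t}\in\mathbb R^S,\qquad
M_{a,k}=\sum_{t<t_k\text{ recorded},\ a_t=a}x_t\,x_{t+1}^\top .
\]
The estimate $\widehat\T_{a,k}$ is obtained from $M_{a,k}$ by setting negative entries to zero and normalizing each row. A zero row is replaced by any distribution.

This is Algorithm~1 of \citet{russo25a} in matrix form. That algorithm applies $(\Ob_a\otimes\Ob_{a'})^\dagger=\Ob_a^\dagger\otimes\Ob_{a'}^\dagger$ to the counts of observation pairs and sums over $a'$. Its division by $N_k(a)$ cancels in the normalization.

\subsection{Theoretical Guarantees}

\begin{lemma}\label{lem:est}
Let Assumptions~\ref{ass:min} and~\ref{ass:rev} hold, and let the actions and episodes be chosen by any history-dependent rule. Fix an action $a$, an index $k\ge1$ and $\delta'\in(0,1)$, and write $N=N_k^+(a)$. With probability at least $1-\delta'$,
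\begin{equation}\label{eq:radius}
\|\widehat\T_{a,k}-\T_a\|\le\frac{20S}{\alpha^2\epsilon}\sqrt{\frac{k+\log(32S^2N^2/\delta')}{N}}.
\end{equation}
\end{lemma}

The reason is that $x_t$ is an unbiased estimate of $e_{s_t}$, whichever action is played. The proof is in Appendix~\ref{app:est}.

\section{ACTION-WISE OAS-UCRL ALGORITHM}

Episode $0$ plays uniformly random actions for $T_0$ steps and ends with an arbitrary belief. Each episode $k\ge1$ proceeds as follows.
\begin{enumerate}
\item For each $a$, build a region $\mathcal C_{a,k}$ of stochastic matrices around $\widehat\T_{a,k}$ such that
\begin{equation}\label{eq:cover}
\Pr(\T_a\notin\mathcal C_{a,k})\le\delta/(Ak^3).
\end{equation}
\item Among the models of $\mathcal M$ whose matrices lie in these regions, the oracle selects a model $P^k$ with the largest optimal average reward. If there is none, it selects any model of $\mathcal M$. It returns a solution $(\rho_k,v_k)$ of~\eqref{eq:bellman} for $P^k$ and a greedy policy $\pi_k$.
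\item Play $a_t=\pi_k(b_t)$ and update $b_{t+1}=\Phi_{P^k}(b_t,a_t,o_t)$, until some $n_k(a)$ reaches $N_k^+(a)$.
\end{enumerate}
We use only two properties of the stopping rule:\footnote{The text of \citet{russo25a} stops as soon as a count reaches its threshold. Their pseudocode tests the action about to be played, so a count may overshoot by one. Both versions satisfy~\eqref{eq:stop}. Reading a zero threshold as $1$ is the convention of \citet{jaksch}, which the original proof also uses.}
\begin{equation}\label{eq:stop}
n_k(a)\le2N_k^+(a)\ \text{ for every }a,\qquad n_k(a)\ge N_k^+(a)\ \text{ for some }a.
\end{equation}
The original algorithm specifies its regions only through~\eqref{eq:cover}, and we analyze every such choice. Define the \emph{width} $\kappa$ as the least number such that $\|Q-\widehat\T_{a,k}\|\le\kappa/\sqrt{N_k^+(a)}$ for all $Q\in\mathcal C_{a,k}$, all $a$, and all episodes $k\ge1$ that start before $T$.

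\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:min} and~\ref{ass:rev} hold, and let $T\ge2$ and $\delta\in(0,1/2)$. With probability at least $1-2\delta$, Action-wise OAS-UCRL satisfies
\begin{equation}\label{eq:general}
\mathcal R_T\le T_0+\frac{28D}{\epsilon}\sqrt{AT}\left(\kappa+\sqrt{\log_2T}+\sqrt{\log(2/\delta)}\right).
\end{equation}
The balls of radius~\eqref{eq:radius} with $\delta'=\delta/(Ak^3)$ satisfy~\eqref{eq:cover}. For these regions, the bound reads
\begin{equation}\label{eq:final}
\mathcal R_T\le T_0+\cO\left(\frac{DS}{\alpha^2\epsilon^2}\sqrt{AT\big(A\log T+\log(S/\delta)\big)}\right),
\end{equation}
where the hidden constant is absolute.
\end{theorem}

To recover~\eqref{eq:source}, use $S\le1/\widetilde d_{\min}$, $S\le O$ and $\epsilon^{-4}\le2C$. For fixed $\delta$ and $T_0$, the bound~\eqref{eq:final} is then
\[
\cO\left(\frac{\epsilon^2\,CD}{\alpha^2\widetilde d_{\min}}\sqrt{A^2T\log T\log O}\right),
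\]
which is~\eqref{eq:source} divided by $\widetilde G\sqrt{SA}/\epsilon^2$. Appendix~\ref{app:comp} checks that~\eqref{eq:general} also gives the original bound for the radii used in the original analysis.

The theorem is proved in Appendix~\ref{app:thm}. It rests on the following lemma, proved in Appendix~\ref{app:pot}, which gives a Bellman-type inequality at each hidden state separately.

\begin{lemma}\label{lem:pot}
Let $P$ be any transition model, let $(\rho,v)$ solve~\eqref{eq:bellman} with $\spn(v)\le D$, and let $\pi$ be greedy. Put $H=4D/\epsilon$. There is a function $h:\mathcal S\times\mathcal B\to[0,H]$ such that, for all $(s,b)$,
\begin{equation}\label{eq:pot}
\E\big[\rho-r(o)+h(s',b')\big]\le h(s,b)+\ind\{b(s)<\epsilon/2\}.
\end{equation}
Here $a=\pi(b)$, the draws $o\sim\Ob_a(\cdot|s)$ and $s'\sim P_a(\cdot|s)$ are independent, and $b'=\Phi_P(b,a,o)$.
\end{lemma}

When the same controller runs in the true environment, the law of $(o,b')$ given $(s,b)$ is unchanged. Only the law of $s'$ changes. This is why we need no continuity in the belief and no bound on the belief error.

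\section{CONCLUSIONS AND FUTURE WORKS}

We proved the regret theorem of \citet{russo25a} from the Bellman equation and the Azuma--Hoeffding inequality. Positivity of the transitions enters only by keeping beliefs away from the boundary of the simplex. We do not claim that the dependence on $\epsilon$, $S$ or $A$ is optimal. Since Lemma~\ref{lem:pot} concerns a single model, it may also shorten analyses in which the observation model must be learned.

\appendix

\section*{APPENDIX ORGANIZATION}
\begin{itemize}
\item Appendix~\ref{app:comp} compares the two proofs and their confidence regions. No proof depends on it.
\item Appendices~\ref{app:est}, \ref{app:thm} and~\ref{app:pot} prove Lemma~\ref{lem:est}, Theorem~\ref{thm:main} and Lemma~\ref{lem:pot}.
\item Appendix~\ref{app:aux} supplies a value of $D$, so that no span bound has to be imported.
\end{itemize}

\section{COMPARISON WITH RELATED WORKS}\label{app:comp}

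\subsection{Comparison Table}

Table~\ref{tab:comp} lists the ingredients of the original proof and what replaces each of them.

\begin{table}[h]
\centering\small
\caption{Ingredients of the Two Proofs.}\label{tab:comp}
\begin{tabular}{p{3.1cm}p{6.6cm}p{4.9cm}}
\toprule
 & \citet{russo25a} & This paper\\
\midrule
Concentration & Matrix inequality for Markov chains \citep{azizz}, applied policy by policy & Azuma--Hoeffding on the whole trajectory\\[3pt]
Belief error & Filter perturbation bound \citep{decastro}, summed over time & Not needed\\[3pt]
Change of model & Comparison of two belief kernels, with a Lipschitz estimate for the bias & One row of a transition matrix, through Lemma~\ref{lem:pot}\\[3pt]
Span of the bias & Cited from \citet{zhou} & Proposition~\ref{prop:span}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison of the Confidence Regions}

The analysis of \citet{russo25a} uses Frobenius balls of radius
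\[
\frac{4\widetilde G}{\alpha^2d_{\min}^{(a,k)}(1-\widetilde\eta)}\sqrt{\frac{2kSA\log(2A^2O^2k^4/\delta)}{N_k(a)}},
\]
where $\widetilde d_{\min}\le d_{\min}^{(a,k)}\le1/S$ and $\widetilde\eta\le1-\epsilon/(1-\epsilon)$. These quantities and $\widetilde G$ depend on the policies and on the unknown model, whereas~\eqref{eq:radius} depends on the unknown model only through $\epsilon$.

Suppose these balls serve as the regions in~\eqref{eq:cover}. Appendix~\ref{app:thm} shows that only indices $k\le\bar K=3A\log_2T$ occur. Since $\|M\|\le\sqrt S\|M\|_F$ and $\sqrt S/(\epsilon(1-\widetilde\eta))\le\epsilon^{-5/2}\le C$, inequality~\eqref{eq:general} gives
\[
\mathcal R_T\le T_0+\cO\left(\frac{CD\widetilde G}{\alpha^2\widetilde d_{\min}}\sqrt{\bar KSA^2T\log(2A^2O^2\bar K^4/\delta)}\right).
\]
This is the bound reached at the end of their Appendix~C and abbreviated there to~\eqref{eq:source}.

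We do not re-derive their Lemma~5.1 with its policy-dependent constants, since Theorem~\ref{thm:main} comes with its own regions. However, set $\widetilde\eta$ to its upper bound, as is done in defining $C$. Then $\widetilde G/(d_{\min}^{(a,k)}(1-\widetilde\eta))\ge S/(2\epsilon)$. Also $\|M\|_F\le\sqrt S\|M\|$, and~\eqref{eq:stop} gives $N_k^+(a)\le3^kT_0$. Hence their balls, enlarged by a factor depending only on $T_0$, contain ours and satisfy~\eqref{eq:cover} by Lemma~\ref{lem:est}.

\section{PROOF OF LEMMA~\ref{lem:est}}\label{app:est}

We first bound the error of the sums of $x_tx_{t+1}^\top$, and then normalize their rows.

\subsection*{First Part of the Proof}

By Assumption~\ref{ass:rev}, $\|x_t\|_2\le1/\alpha$ and $\E[x_t\mid\cF_t]=\Ob_{a_t}^\dagger\Ob_{a_t}e_{s_t}=e_{s_t}$. Condition first on $\cF_{t+1}$, and then use that $o_t$ and $s_{t+1}$ are independent given $\cF_t$:
\[
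\E[x_tx_{t+1}^\top\mid\cF_t]=\E[x_te_{s_{t+1}}^\top\mid\cF_t]=e_{s_t}e_{s_t}^\top\T_{a_t}.
\]
Therefore
\[
\E[x_tx_{t+1}^\top\mid\cH_t]=\diag(p_t)\,\T_{a_t},\qquad\text{where } p_t(s)=\Pr(s_t=s\mid\cH_t).
\]
For $t\ge1$, the vector $p_t$ is a mixture of rows of $\T_{a_{t-1}}$, so its entries are at least $\epsilon$.

Let $\tau_1<\tau_2<\cdots$ be the times at which $a$ is played. They are stopping times for $(\cH_t)$. Put
\[
Z_i=x_{\tau_i}x_{\tau_i+1}^\top-\diag(p_{\tau_i})\,\T_a,
\]
with $\tau_i=\infty$ and $Z_i=0$ if there is no $i$-th play. The entries of $Z_i$ are at most $2/\alpha^2$ in absolute value, and $\E[Z_i\mid\cH_{\tau_i}]=0$. Since $\tau_{i+2}\ge\tau_i+2$, the matrix $Z_i$ is $\cH_{\tau_{i+2}}$-measurable. So the odd terms and the even terms each form a martingale difference sequence.

Let $\ell_n=\log(8S^2n^2/\delta')$. Apply Azuma--Hoeffding to both sequences, with both signs, for each entry and each $n$. The total failure probability is at most $\sum_n4S^2e^{-\ell_n}<\delta'$. Outside this event, for all $n$, $s$ and $s'$,
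\begin{equation}\label{eq:conc}
\Big|\sum_{i\le n}Z_i(s,s')\Big|\le\frac{2\sqrt{2\ell_n}}{\alpha^2}\Big(\sqrt{\lceil n/2\rceil}+\sqrt{\lfloor n/2\rfloor}\Big)\le\frac{4\sqrt{n\ell_n}}{\alpha^2}.
\end{equation}

\subsection*{Second Part of the Proof}

If $N\le k$, the right side of~\eqref{eq:radius} exceeds $2$ and there is nothing to prove. So assume $N>k$, and let $n$ be the number of plays of $a$ before $t_k$. At most $k$ of them are unrecorded, hence $2\le N\le n\le2N$. The vector $w=\sum_{i\le n}p_{\tau_i}$ has entries at least $\epsilon(n-1)\ge\epsilon n/2$. By~\eqref{eq:conc}, each entry of $M_{a,k}-\diag(w)\T_a$ has absolute value at most
\[
\frac{4\sqrt{n\ell_n}+k}{\alpha^2}\le\frac{5\sqrt{n(k+\ell_n)}}{\alpha^2}.
\]
Setting the negative entries of $M_{a,k}$ to zero preserves this bound.

Fix $s$. Let $y$ be row $s$ of the resulting matrix, and let $z=w(s)\T_a(\cdot|s)$. We have $y=\|y\|_1\widehat\T_{a,k}(\cdot|s)$ and $\|z\|_1=w(s)$, so
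\[
w(s)\,\big\|\widehat\T_{a,k}(\cdot|s)-\T_a(\cdot|s)\big\|_1
\le\big|\|z\|_1-\|y\|_1\big|+\|y-z\|_1
\le2\|y-z\|_1\le\frac{10S\sqrt{n(k+\ell_n)}}{\alpha^2}.
\]
Dividing by $w(s)\ge\epsilon n/2$ and using $N\le n\le2N$ gives~\eqref{eq:radius}. \qed

\section{PROOF OF THEOREM~\ref{thm:main}}\label{app:thm}

\subsection*{Notation and Useful Quantities}

We may assume $T>T_0$, and we let the algorithm continue past time $T$. Let $K\ge1$ be the index of the episode containing time $T-1$. Sums over $t$ range over $T_0\le t<T$, and $k$ denotes the episode containing $t$. Let $H=4D/\epsilon\ge8$, and let $h_k$ be the function given by Lemma~\ref{lem:pot} for $P^k$ and $\pi_k$. Define
\[
X_t=\rho_k-r(o_t)+h_k(s_{t+1},b_{t+1})-h_k(s_t,b_t),\qquad
\Delta_t=\|P^k_{a_t}-\T_{a_t}\|.
\]
The objects $k$, $P^k$, $h_k$ and $b_t$ are determined by $\cH_t$, and $X_t$ is $\cF_{t+1}$-measurable.

The \emph{good event} is that $\T_a\in\mathcal C_{a,k}$ for all $a$ and $k$. By~\eqref{eq:cover}, it fails with probability at most $\sum_k\delta/k^3\le3\delta/2$. On this event $\rho_k\ge\rho^*$. The terms in $h_k$ telescope within each episode, so
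\begin{equation}\label{eq:decomp}
\mathcal R_T\le T_0+KH+\sum_t\E[X_t\mid\cF_t]+\sum_t\big(X_t-\E[X_t\mid\cF_t]\big).
\end{equation}

\subsection*{Analysis of the First Sum in~\eqref{eq:decomp}}

Given $\cF_t$, the triple $(o_t,s_{t+1},b_{t+1})$ is drawn as in Lemma~\ref{lem:pot}, except that $s_{t+1}$ has law $\T_{a_t}(\cdot|s_t)$ in place of $P^k_{a_t}(\cdot|s_t)$. For each value of $o_t$, the function $h_k(\cdot,b_{t+1})$ takes values in $[0,H]$. Hence
\[
\E[X_t\mid\cF_t]\le\tfrac12H\Delta_t+\ind\{b_t(s_t)<\epsilon/2\}.
\]
The belief $b_{t+1}$ is a mixture of rows of $P^k_{a_t}$. Each of these rows is a distribution within $\ell_1$ distance $\Delta_t$ of a row of $\T_{a_t}$, so its entries are at least $\epsilon-\Delta_t/2$. The indicator at time $t+1$ is therefore at most $\Delta_t/\epsilon\le H\Delta_t/2$. Bounding the indicator at time $T_0$ by $1$, we get
\begin{equation}\label{eq:drift}
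\sum_t\E[X_t\mid\cF_t]\le1+H\sum_t\Delta_t.
\end{equation}

At most $K$ times in this sum are unrecorded, and each has $\Delta_t\le2$. Suppose instead that $t$ is the $j$-th recorded time at which $a$ is played. By~\eqref{eq:stop}, $j\le N_k(a)+n_k(a)\le3N_k^+(a)$. On the good event, both $P^k_a$ and $\T_a$ lie in $\mathcal C_{a,k}$, so $\Delta_t\le2\kappa\sqrt{3/j}$. Using $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, and then Cauchy--Schwarz over the actions,
\begin{equation}\label{eq:errors}
\sum_t\Delta_t\le2K+4\kappa\sqrt{3AT}\le2K+7\kappa\sqrt{AT}.
\end{equation}

\subsection*{Analysis of the Second Sum in~\eqref{eq:decomp}}

Given $\cF_t$, the variable $X_t$ lies in an interval of length $H+1$, whether or not the good event holds. By Azuma--Hoeffding, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:mart}
\sum_t\big(X_t-\E[X_t\mid\cF_t]\big)\le(H+1)\sqrt{2T\log(2/\delta)}\le2H\sqrt{T\log(2/\delta)}.
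\end{equation}

\subsection*{Final Regret Result}

Combining \eqref{eq:decomp}--\eqref{eq:mart}, with probability at least $1-2\delta$,
\[
\mathcal R_T\le T_0+H\Big(4K+7\kappa\sqrt{AT}+2\sqrt{T\log(2/\delta)}\Big).
\]
By~\eqref{eq:stop}, each episode $1\le k<K$ has an action with $N_{k+1}(a)\ge\max\{1,2N_k(a)\}$. These counts are at most $T$, so this happens at most $1+\log_2T$ times per action. Thus
\[
K\le1+A(1+\log_2T)\le3A\log_2T.
\]
Since also $K\le T$, we have $4K\le4\sqrt{KT}\le7\sqrt{AT\log_2T}$, and~\eqref{eq:general} follows.

Finally, the balls of radius~\eqref{eq:radius} with $\delta'=\delta/(Ak^3)$ satisfy~\eqref{eq:cover} by Lemma~\ref{lem:est}. Their width is
\[
\kappa\le\frac{20S}{\alpha^2\epsilon}\sqrt{K+\log(32S^2T^2AK^3/\delta)}
=\cO\left(\frac{S}{\alpha^2\epsilon}\sqrt{A\log T+\log(S/\delta)}\right).
\]
Substituting into~\eqref{eq:general} gives~\eqref{eq:final}. \qed

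\section{PROOF OF LEMMA~\ref{lem:pot}}\label{app:pot}

Run $\pi$ in the model $P$, with the hidden state starting at $s$ and the controller's belief starting at $b$. The pair $(s_t,b_t)$ is a Markov chain, whose step is the one described in the lemma. Let
\[
L_n(s,b)=D+\E_{s,b}\sum_{t<n}(\rho-r(o_t)).
\]
For fixed $b$, the controller is a history-dependent policy, so~\eqref{eq:any} applies to it for every initial state. If $s$ is drawn from $b$, then~\eqref{eq:greedy} applies. These two facts give
\[
L_n(s,b)\ge0\quad\text{for every }s,\qquad\qquad\sum_sb(s)L_n(s,b)\le2D.
\]
Consequently $L_n(s,b)\le4D/\epsilon=H$ whenever $b(s)\ge\epsilon/2$.

Let $L=\liminf_nL_n\in[0,\infty]$ and $h=\min\{L,H\}$. The Markov property gives $L_{n+1}(s,b)=\E[\rho-r(o)+L_n(s',b')]$. This expectation is a finite sum, so taking lower limits yields
\[
L(s,b)\ge\E[\rho-r(o)+L(s',b')]\ge\E[\rho-r(o)+h(s',b')].
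\]
If $b(s)\ge\epsilon/2$, or more generally if $L(s,b)\le H$, then $h(s,b)=L(s,b)$ and~\eqref{eq:pot} follows. Otherwise $b(s)<\epsilon/2$ and $h(s,b)=H$. The right side of~\eqref{eq:pot} is then $H+1$, which bounds the left side because $\rho\le1$. \qed

\section{AUXILIARY RESULT ON THE SPAN OF THE BIAS}\label{app:aux}

\begin{proposition}\label{prop:span}
If every entry of every $P_a$ is at least $c>0$, then~\eqref{eq:bellman} has a solution with $\spn(v)\le1/c$.
\end{proposition}

\begin{proof}
For $\gamma\in(0,1)$, let $V_\gamma(b)$ be the optimal discounted value of $P$ from the initial law $b$. It is nonnegative and satisfies the dynamic programming equation
\[
V_\gamma(b)=\max_a\sum_oq(o|b,a)\big[r(o)+\gamma V_\gamma(\Phi_P(b,a,o))\big].
\]
The value of each history-dependent policy is linear in $b$. So $V_\gamma$ is convex, and it attains its maximum $m_\gamma\le1/(1-\gamma)$ at a vertex of $\mathcal B$. The equation at that vertex yields a successor belief $b'$ with $V_\gamma(b')\ge m_\gamma-1$.

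All entries of $b'$ are at least $c$. For any $b\in\mathcal B$ we can therefore write $b'=cb+(1-c)b''$ with $b''\in\mathcal B$, and convexity gives
\[
m_\gamma-1\le cV_\gamma(b)+(1-c)m_\gamma.
\]
Hence $u_\gamma=V_\gamma-m_\gamma$ takes values in $[-1/c,0]$. With $\rho_\gamma=(1-\gamma)m_\gamma\in[0,1]$, the equation becomes
\[
\rho_\gamma+u_\gamma(b)=\max_a\sum_oq(o|b,a)\big[r(o)+\gamma u_\gamma(\Phi_P(b,a,o))\big].
\]
The product space $[0,1]\times[-1/c,0]^{\mathcal B}$ is compact, so $(\rho_\gamma,u_\gamma)$ has a cluster point $(\rho,v)$ as $\gamma\uparrow1$. For each $b$, the last equation depends continuously on $\gamma$ and on finitely many coordinates. It therefore passes to the limit and gives~\eqref{eq:bellman}.
\end{proof}

\end{document}
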